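\documentclass[final,10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,tcolorbox}
\tcbset{left=2pt,right=2pt,top=2pt,bottom=2pt,boxsep=0pt,sharp corners,
        colback=gray!9,boxrule=0pt}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}
\title{Strong Convexity in Network Pricing under Projected
Decision-Dependent Distributions: a Counterexample and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Optimal Network Pricing (ONP), a platform sets prices that shift a Gaussian
demand, and the demand is then projected onto a capacity box.
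The main theorem of Li, Ang and Stein states that the expected cost is strongly
convex, with one global minimizer and no spurious local minima or saddle points.
We show that this theorem is false, so it has no proof at full strength, simple
or otherwise.
All of its conclusions fail on a two-edge network that meets its hypotheses.
Convexity also fails on the Braess instance in the authors' experiments.

We then give short proofs of what can be saved.
Integration by parts yields the exact Hessian, including a boundary term that
the original argument omits.
The remaining term has a one-line bound that improves $\pi_{\min}^2$ to
$\pi_{\min}$, where $\pi_{\min}$ is the least route activation probability.
The original Hessian bound holds, with its original constant, if mean latent
demand stays below half of capacity and the noise obeys an explicit bound.
The fraction one half cannot be increased.
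Finally, we prove uniqueness under binding demand constraints when the noise is
small, mean latent demand stays inside the capacity box, and demand can be met
strictly.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Prices on roads and data links change the traffic whose cost they are meant to
reduce, and finite capacity limits how far that traffic can respond.
Li, Ang and Stein \cite{LAS} model both effects by projecting a price-dependent
Gaussian demand onto a box.
They call the best price in this model the Projected Performative Optimum
($\Pi$PO).

\paragraph{Probabilistic Strong Convexity}
Their main theorem \cite[Theorem~5.2]{LAS} says that averaging over the noise
makes the objective strongly convex.
It is the step that turns a stationary point found by their solver into a global
optimum.
The theorem cannot be correct, for the following reason.
\begin{tcolorbox}
\textbf{The obstruction.}
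Flows lie in a box, so the expected congestion cost is bounded.
Applied to ever larger price boxes, the theorem would make this cost convex on
all of $\IR^n$.
A bounded convex function on $\IR^n$ is constant.
\end{tcolorbox}

\paragraph{Contribution and Organization}
We do not prove the theorem as stated, which is recalled in \S\ref{sec:model}.
We disprove it and prove corrected versions, using no result of \cite{LAS}.
\begin{enumerate}[leftmargin=*]\setlength{\itemsep}{0pt}
\item \textbf{Disproof.}
In \S\ref{sec:fail} we exhibit saddle points, spurious local minima and multiple
global minimizers, all in the interior of a fixed price box.
\item \textbf{Correction.}
In \S\ref{sec:hess} we compute the Hessian and derive a curvature bound that is
valid for every instance.
\item \textbf{Recovery.}
In \S\ref{sec:recover} we give conditions on the data under which the original
conclusions hold.
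\end{enumerate}
\S\ref{sec:conc} concludes. The Appendix contains all proofs.

\paragraph{Basic notation}
The network has $n$ routes.
Its route--edge and commodity--route incidence matrices are $A$ and $K$, both
with entries in $\{0,1\}$, and route $r$ has $L_r\ge1$ edges.
Prices lie in the box $\cP=[p_{\min},p_{\max}]\subset\IR^n$, with
$p_{\min}<p_{\max}$.
The capacity vector is $u>0$ (written $x_{\max}$ in \cite{LAS}), and $\Pi$ is the
projection onto $[0,u]$.
Vector inequalities are entrywise, and $\succeq$ is the semidefinite order.

\subsection{Literature Review}
\paragraph{Decision-dependent optimization}
Perdomo et al.\ \cite[Prop.~4.2]{PZMH} showed that a strongly convex loss can have
a nonconvex performative risk.
Miller, Perdomo and Zrnic \cite{MPZ} gave conditions for convexity that cover
location--scale families, a structure that the projection destroys.
Truncation is also a known source of nonconvexity in revenue management
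\cite[\S2.5]{FHH}.

\paragraph{Differentiating through a kink}
The mechanism behind the error is well known in simulation: pathwise second
derivatives of a kinked payoff are biased \cite[Ch.~7]{G}, \cite[\S4]{GK}.
Lee, Yu and Yang \cite{LYY} express the bias of a pathwise derivative as a surface
integral, and Lemma~\ref{lem:hess} is an instance of that principle.
The proof of Theorem~\ref{thm:half} borrows from \cite{LAS} the idea of splitting
the gated cost matrix into a mean part and a covariance part.
That paper discards the second part, whereas we bound it below by Gebelein's
inequality \cite{Geb}.
The Lagrangian arguments are standard.
We know of no earlier correction of \cite[Theorem~5.2]{LAS}.

\section{The ONP Problem and the Claimed Theorem}\label{sec:model}
Edges have affine unit costs, with slopes $c^{\rm coe}\ge0$ and offsets
$c^{\rm os}\ge0$.
Set $Q=2A\Diag(c^{\rm coe})A^\top$ and $s=-Ac^{\rm os}$, so that a flow $x$ costs
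$C(x)=\frac12x^\top Qx-s^\top x$.
Given an elasticity matrix $B\in\IR^{n\times n}$, a baseline demand $\mu$, a
required demand $l$, and constants $\lambda,\sigma>0$ and $\rho\ge0$, the problem is
\begin{tcolorbox}
\begin{equation}\label{ONP}
\begin{gathered}
\min_{p\in\cP}\ f(p)\coloneqq\IE[C(x)]+\tfrac\lambda2\|p\|^2
\quad\text{s.t.}\quad c(p)\coloneqq l-K\IE[x]\le0,\\
x=\Pi(y),\qquad y\sim\cN\big(z,\ \sigma^2(I+\rho AA^\top)\big),\qquad
z=z(p)\coloneqq Bp+\mu .
\end{gathered}\tag{ONP}
\end{equation}
\end{tcolorbox}

\paragraph{Gating and marginal cost}
The latent demand $y_r$ has variance $\sigma_r^2=\sigma^2(1+\rho L_r)$.
We write $\varphi_r$ for its density, which depends on $p$.
Let $J$ be the diagonal matrix with $J_{rr}=1$ if $0<y_r<u_r$ and $J_{rr}=0$
otherwise.
Put $\pi_r=\IE[J_{rr}]$, and let $\pi_{\min}$ be its minimum over all routes and
all $p\in\cP$.
By compactness, $\pi_{\min}>0$.
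The matrix $Q$ is positive semidefinite with nonnegative entries, and we write
$q=\lambda_{\min}(Q)\ge0$.
The marginal cost $g=Qx-s$ therefore satisfies
\begin{equation}\label{eq:g}
0\le -s_r\le g_r\le (Qu)_r-s_r .
\end{equation}

\paragraph{KKT conditions}
Let $\cL_\gamma=f+\gamma^\top c$.
A feasible price $p^*$ is a \emph{KKT point} with multiplier $\gamma\ge0$ if
$\gamma^\top c(p^*)=0$ and $\langle\nabla\cL_\gamma(p^*),p-p^*\rangle\ge0$ for all
$p\in\cP$.

\begin{tcolorbox}
\textbf{Claim} \cite[Theorem~5.2]{LAS}\textbf{.}
If $KB$ has full row rank, then on $\cP$
\[
\nabla^2f\succeq\alpha I,\qquad
\alpha\coloneqq\lambda+\pi_{\min}^2\,q\,\sigma_{\min}^2(B).
\]
Moreover, the global minimizer is unique and is the only KKT point, so neither
spurious local minima nor saddle points occur.
\end{tcolorbox}

\section{The Failure of Strong Convexity}\label{sec:fail}
\subsection{A Two-Edge Counterexample}
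Take two vertices joined by one edge in each direction, and let each edge be a
route serving its own commodity.
The \emph{two-edge instance} is
\[
\begin{gathered}
A=K=I_2,\quad B=-I_2,\quad c^{\rm coe}=u=\ones,\quad c^{\rm os}=l=0,\\
\mu=3\cdot\ones,\quad \cP=[0,4]^2,\quad 0<\sigma\sqrt{1+\rho}\le\tfrac1{50}.
\end{gathered}
\]
Every price in $\cP$ is feasible.\footnote{The same is true for all small $l>0$,
because $\IE[x]$ is bounded away from zero on $\cP$.}
The matrix $KB$ is invertible and $Q=2I$ is positive definite.
The further assumption (A4) of \cite{LAS}, that $-B^\top Q\ge0$ entrywise, also
holds.

\begin{theorem}[The Claim Is False]\label{thm:false}
On the two-edge instance:
\begin{enumerate}[label=(\roman*),leftmargin=*]\setlength{\itemsep}{0pt}
\item for every $\lambda\in[\frac15,\frac13]$, $f$ has a saddle point and is not
convex on $\cP$;
\item for $\lambda=\frac15$, $f$ has a strict local minimizer that is not global;
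\item for some $\lambda\in(\frac15,\frac13)$, $f$ has at least four global
minimizers.
\end{enumerate}
All of these points are KKT points in the interior of $\cP$.
\end{theorem}
\noindent
On each edge the platform has two locally optimal policies.
It can charge almost nothing and accept saturation, or charge enough to relieve it.
A price that is too low to relieve saturation adds to the penalty and barely
changes the flow.

\subsection{The Braess Network}
The failure also occurs in the first experiment of \cite{LAS}.
That instance has three routes, of lengths $2,3,2$, and
\[
\begin{gathered}
C(x)=(x_1+x_2)^2+(x_2+x_3)^2+x_1+x_3,\quad K=\ones^\top,\quad l=1,\quad u=\ones,\\
B=-2I,\quad \mu=10\cdot\ones,\quad \cP=[0,10]^3,\quad
\lambda=10^{-3},\quad \sigma=0.05,\quad \rho=0.01 .
\end{gathered}
\]
\begin{proposition}[Braess Instance]\label{prop:braess}
The segment from $(0,0,0)$ to $(0,6,0)$ is feasible, and
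\[
f(0,3,0)\ \ge\ 9.98\ >\ 7.02\ \ge\ \tfrac12\big(f(0,0,0)+f(0,6,0)\big).
\]
Moreover, the feasible set is not convex.
\end{proposition}
\noindent
The last sentence exposes a second gap in the Claim.
On a nonconvex feasible set, strong convexity of the objective does not by itself
make the KKT conditions sufficient.

\subsection{Consequences for the Algorithm}
The end-to-end guarantee \cite[Corollary~6.3]{LAS} is deduced from the Claim and
loses its proof.
The collapse of performative stability \cite[Theorem~5.7]{LAS} is unaffected: once
the flow distribution is frozen, only the penalty depends on $p$.

The convergence theorem \cite[Theorem~6.2]{LAS} asserts that all accumulation
points of Algorithm~1 of that paper are Clarke-stationary for its merit function.
The algorithm fixes samples $\zeta^1,\dots,\zeta^N$ of $y-Bp$ and works with
\[
f_N(p)=\frac1N\sum_{i}C\big(\Pi(Bp+\zeta^i)\big)+\frac\lambda2\|p\|^2 ,
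\]
which is the merit function when $l=0$.
That theorem fails on the same network.

\begin{proposition}[Nonstationary Accumulation Point]\label{prop:alg}
Take the two-edge instance with $\lambda=2$, and any samples in
$(\frac52,\frac72)^2$.
Every bounded sequence of iterates of \cite[Algorithm~1]{LAS} has an accumulation
point that is not Clarke-stationary for $f_N$.
\end{proposition}

\section{The Exact Hessian and a Corrected Theorem}\label{sec:hess}
The argument in \cite{LAS} bounds the mean of the almost-everywhere Hessian,
$\lambda I+B^\top\IE[JQJ]B$, and takes this matrix to be $\nabla^2f$.
But the gradient of the sampled cost jumps at $y_r=0$ and at $y_r=u_r$.
These jumps contribute to $\nabla^2f$, although a sample lands on them with
probability zero.

\begin{lemma}[Exact Hessian]\label{lem:hess}
For any $s\in\IR^n$, $f$ is smooth, $\nabla f=\lambda p+B^\top\IE[Jg]$, and
\begin{equation}\label{eq:hess}
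\begin{aligned}
\nabla^2f&=\lambda I+B^\top\big(\IE[JQJ]+\Diag(d)\big)B,\\
d_r&=\varphi_r(0)\,\IE[g_r\mid y_r=0]-\varphi_r(u_r)\,\IE[g_r\mid y_r=u_r].
\end{aligned}
\end{equation}
\end{lemma}
\noindent
By \eqref{eq:g}, the lower boundary adds curvature and the capacity boundary
removes it.\footnote{By the law of large numbers, $\nabla^2f_N(p)$ tends to
$\nabla^2f(p)-B^\top\Diag(d)B$.
So the Hessian estimate in \cite[Prop.~4.1]{LAS} also fails wherever
$B^\top\Diag(d)B\ne0$.}

\paragraph{The valid part of the original argument}
Since $Q\succeq qI$ and $J^2=J$,
\begin{tcolorbox}
\begin{equation}\label{eq:oneline}
\IE[JQJ]\ \succeq\ q\,\IE[J^2]\ =\ q\Diag(\pi)\ \succeq\ q\,\pi_{\min}I .
\end{equation}
\end{tcolorbox}
\noindent
This line replaces the Schur product argument of \cite{LAS} and improves its
factor $\pi_{\min}^2$ to $\pi_{\min}$.
Adding the boundary term gives a correct form of the Claim.

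\begin{theorem}[Corrected Curvature Bound]\label{thm:correct}
For every instance of \eqref{ONP}, every $p$ and every $\gamma\ge0$,
\begin{equation}\label{eq:correct}
\begin{aligned}
\nabla^2\cL_\gamma(p)&\succeq\lambda I+B^\top\Diag(q\pi-b)B,\\
b_r&\coloneqq\varphi_r(u_r)\,(Qu-s)_r+\varphi_r(0)\,(K^\top\gamma)_r .
\end{aligned}
\end{equation}
If $p^*$ is a KKT point with multiplier $\gamma$, and this lower bound is positive
definite throughout $\cP$, then $p^*$ is the unique global minimizer.
\end{theorem}
\noindent
Taking $\gamma=0$ gives $\nabla^2f\succeq(\alpha-\|B\|^2\max_rb_r)I$ on $\cP$.
The loss relative to the Claim is thus controlled by the density of latent demand
at capacity.

\section{Recovering Strong Convexity and Uniqueness}\label{sec:recover}
\subsection{The Half-Capacity Threshold}
The constant $\alpha$ is valid with no loss on lightly loaded networks.
\begin{tcolorbox}
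\textbf{(H1) Light load.}
For some $\epsilon\in(0,\frac12]$, we have $z\le(\frac12-\epsilon)u$ on $\cP$, and
\[
2(1+\rho L_r)(Qu)_r\ \le\ \epsilon\,Q_{rr}u_r
\exp\!\big(\epsilon u_r^2/(4\sigma_r^2)\big)\quad\text{for every route }r .
\]
\end{tcolorbox}
\noindent
The displayed inequality holds for all small $\sigma$.\footnote{If $Q_{rr}=0$,
row $r$ of $Q$ vanishes and both sides are zero.}
The assumption does not involve $\lambda$ or $c^{\rm os}$, and it allows $Q$ to be
singular.

\begin{theorem}[Half-Capacity Threshold]\label{thm:half}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]\setlength{\itemsep}{0pt}
\item Under (H1), $\nabla^2f\succeq\alpha I$ on $\cP$.
\item Suppose that $B$ is invertible and $z_r(p)>u_r/2$ for some route $r$ and some
$p\in\cP$. Let $e$ be an edge of $r$.
With all other data fixed, $f$ is not convex on $\cP$ once $c^{\rm os}_e$ is large
enough.
\end{enumerate}
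\end{theorem}
\noindent
Part (ii) applies at every noise level and every $\lambda$.
So one half is the exact threshold for a guarantee that covers all cost offsets.

\subsection{Binding Demand Constraints}
If every price in $\cP$ is feasible, Theorem~\ref{thm:half}(i) gives the whole
Claim under (H1).
Otherwise we need to control the multipliers in \eqref{eq:correct}.
\begin{tcolorbox}
\textbf{(H2) Interior load.}
We have $0<z<u$ on $\cP$, and $Kz(\bar p)>l$ for some $\bar p\in\cP$.
\end{tcolorbox}

\begin{theorem}[Unique Global $\Pi$PO]\label{thm:unique}
Assume (H2) and fix all data except $\sigma$.
As $\sigma\to0$, $\nabla^2f\succeq(\alpha-o(1))I$ uniformly on $\cP$.
For all small $\sigma$, \eqref{ONP} has exactly one KKT point, and this point is
its only local minimizer and its global minimizer.
\end{theorem}
\noindent
In particular, if (H1) and (H2) hold and $\sigma$ is small, every conclusion of
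the Claim is true with the constant $\alpha$ unchanged.

\section{Conclusion}\label{sec:conc}
Gaussian noise makes the ONP objective smooth, but the concave kink at capacity
survives as negative curvature.
For this reason the main theorem of \cite{LAS} is false.
Theorem~\ref{thm:correct} replaces it on all instances, and
Theorems~\ref{thm:half} and~\ref{thm:unique} recover its conclusions under added
hypotheses.
Those hypotheses exclude mean latent demand above capacity, the regime in which
our counterexamples lie.

\paragraph{Future works}
Assumption (H2) also excludes prices that push a route's mean latent demand to
zero or below.
The demand constraints are linear in the mean flow $\IE[x]$, so a change of
variables of the kind studied in \cite{FHH} may give uniqueness for some such
networks.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:false}}
Let $\tau=\sigma\sqrt{1+\rho}$ and $\xi\sim\cN(0,1)$.
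Then $f(p)=h(p_1)+h(p_2)$, where
\[
h(t)=\IE\big[\Pi(3-t+\tau\xi)^2\big]+\tfrac\lambda2t^2
\]
and $\Pi$ projects onto $[0,1]$.
Let $h_0$ be the same expression with $\tau=0$.
The map $t\mapsto\Pi(t)^2$ is $2$-Lipschitz, so $|h-h_0|\le2\tau\le0.04$.
Also,
\[
h_0(0)=1,\qquad h_0(2)=1+2\lambda,\qquad h_0(3)=\tfrac92\lambda,\qquad
h_0(4)=8\lambda .
\]

\paragraph{Part (i)}
For $\lambda\in[\frac15,\frac13]$, the differences $h_0(2)-h_0(0)$,
$h_0(2)-h_0(3)$ and $h_0(4)-h_0(3)$ are all at least $\frac16>0.08$.
Hence $h(2)>h(0)$, $h(2)>h(3)$ and $h(4)>h(3)$.
With $Y=3+\tau\xi$, we also have $h'(0)=-2\,\IE[Y;\,0<Y<1]<0$.

Thus $h$ attains its minimum over $[0,2]$ at some $t_-\in(0,2)$, and its minimum
over $[2,4]$ at some $t_+\in(2,4)$.
Since $h(2)>h(t_\pm)$, it attains its maximum over $[t_-,t_+]$ at an interior
point $t_0$.

The function $h$ is a Gaussian convolution of a bounded function plus a
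polynomial, so it is real analytic.
It is not constant, so its critical points are isolated and the three local
extrema are strict.
At the stationary point $(t_-,t_0)$, $f$ has a strict local minimum in $p_1$ and a
strict local maximum in $p_2$.
This point is a saddle, and $f$ is not convex.

\paragraph{Part (ii)}
Since $h_0\ge1$ on $[0,2]$, we have $h(t_-)\ge0.96$.
For $\lambda=\frac15$, we have $h(t_+)\le h(3)\le0.94$.
So the strict local minimizer $(t_-,t_-)$ is not global.

\paragraph{Part (iii)}
For $\lambda=\frac13$, we have $h_0(t)=(3-t)^2+t^2/6\ge\frac97$ on $[2,3]$, and
$h_0\ge\frac32$ on $[3,4]$.
Hence $h(t_+)>1.24>1.04\ge h(t_-)$.
The difference $\min_{[0,2]}h-\min_{[2,4]}h$ is continuous in $\lambda$, positive
at $\frac15$ and negative at $\frac13$.
At a value of $\lambda$ where it vanishes, all four points of $\{t_-,t_+\}^2$ are
global minimizers.

Every point found above is interior and has $\nabla f=0$, so it is a KKT point
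with $\gamma=0$. \qed

\subsection{Proof of Proposition~\ref{prop:braess}}
We have $\sigma_r^2\le0.0026$.
By Chebyshev's inequality, at any price the event $\|y-z\|_\infty<2$ has
probability at least $1-3\cdot0.0026/4>0.998$.

At $p=(0,t,0)$ we have $z=(10,\,10-2t,\,10)$, so $x_1=x_3=1$ on this event.
Hence $K\IE[x]>1$, and the segment is feasible.
On the same event, $C(x)=C(1,1,1)=10$ if $t=3$, and $C(x)=C(1,0,1)=4$ if $t=6$.
Since $0\le C(x)\le10$ always,
\[
f(0,0,0)\le10,\qquad f(0,3,0)\ge9.98,\qquad f(0,6,0)\le4+0.02+0.018<4.04 .
\]

Next, $p_r=4.75$ gives $z_r=\frac12$, and then $\IE[x_r]=\frac12$ by symmetry.
So the prices $(4.75,4.75,10)$ and $(10,4.75,4.75)$ are feasible.
Their midpoint has $z=(-4.75,\frac12,-4.75)$, and there
$K\IE[x]\le\frac12+2\cdot0.002<1$. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}
We use only one rule of the algorithm.
Let $\bar y$ be the mean of the vectors $y^i=Bp_t+\zeta^i$ at iteration $t$, and
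put $v=-B^{-1}(\bar y-\Pi(\bar y))$.
If no $y^i_r$ lies in $(0,u_r)$ and $v\ne0$, the algorithm sets
\[
p_{t+1}=p_t+\min\{1,\Delta_t/\|v\|_\infty\}\,v,\qquad \Delta_{t+1}=\Delta_t ,
\]
where $\Delta_t>0$ is the trust-region radius.

Here $f_N(p)=h_1(p_1)+h_2(p_2)$, with
$h_r(w)=w^2+\frac1N\sum_i\Pi(\zeta^i_r-w)^2$.
For $w<\frac32$ we have $h_r(w)=w^2+1$.
For $w\ge\frac32$, every Clarke subgradient of $h_r$ is at least $2w-2>0$.
So $0$ is the only Clarke-stationary point, whether on $\cP$ or on $\IR^2$.

If all accumulation points of a bounded run were stationary, the iterates would
converge to $0$.
But whenever $\|p_t\|_\infty<1$, every $y^i_r$ exceeds $\frac32$, so the rule
applies with $\|v\|_\infty>\frac12$.
The radius would then eventually equal a constant $\Delta>0$, and all later steps
would have length at least $\min\{\Delta,\frac12\}$.
This contradicts convergence. \qed

\subsection{Proof of Lemma~\ref{lem:hess}}
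Let $\varphi$ be the density of $y-z$, and put
$G(z)=\int C(\Pi(y))\,\varphi(y-z)\,dy$.
Then $G$ is smooth and $f(p)=G(Bp+\mu)+\frac\lambda2\|p\|^2$.
The function $C\circ\Pi$ is bounded and Lipschitz, with $r$-th partial derivative
$J_{rr}g_r$ almost everywhere.
Hence
\[
\partial_rG(z)=\int_{0<y_r<u_r}g_r(y)\,\varphi(y-z)\,dy .
\]
Differentiate in $z_j$, use
$\partial_{z_j}\varphi(y-z)=-\partial_{y_j}\varphi(y-z)$, and integrate by parts
in $y_j$.
The function $g_r$ is bounded and Lipschitz, with $\partial_jg_r=Q_{rj}J_{jj}$
almost everywhere.
So the interior term is $\IE[J_{rr}Q_{rj}J_{jj}]$.
For $j\ne r$, the variable $y_j$ ranges over $\IR$ and there is no boundary term.
For $j=r$, the boundary term is
\[
\int_{y_r=0}g_r(y)\,\varphi(y-z)\,dy_{-r}
-\int_{y_r=u_r}g_r(y)\,\varphi(y-z)\,dy_{-r}=d_r ,
\]
where $y_{-r}$ denotes the other coordinates.
The chain rule gives both formulas. \qed

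\subsection{Proof of Theorem~\ref{thm:correct}}
Up to a constant, $\cL_\gamma$ is $f$ with $s$ replaced by $s+K^\top\gamma$.
By \eqref{eq:g}, the new marginal cost $g_r-(K^\top\gamma)_r$ lies between
$-(K^\top\gamma)_r$ and $(Qu-s)_r$.
Its boundary term in \eqref{eq:hess} is therefore at least $-b_r$, and
\eqref{eq:oneline} gives \eqref{eq:correct}.

If the lower bound is positive definite on $\cP$, then $\cL_\gamma$ is strictly
convex there, and the KKT point $p^*$ is its unique minimizer over $\cP$.
Every feasible $p\ne p^*$ then satisfies
$f(p)\ge\cL_\gamma(p)>\cL_\gamma(p^*)=f(p^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}
For part (i), we show that the variance of $J$ outweighs the boundary term.

\paragraph{Step 1 (Boundary term)}
Since $z_r\le u_r/2$, we have $\varphi_r(0)\ge\varphi_r(u_r)$.
By \eqref{eq:g},
\[
d_r\ \ge\ -s_r\big(\varphi_r(0)-\varphi_r(u_r)\big)-\varphi_r(u_r)(Qu)_r
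\ \ge\ -\varphi_r(u_r)(Qu)_r .
\]

\paragraph{Step 2 (Variance of the gate)}
Write $y=z+\sigma\xi+W$, where $\xi\sim\cN(0,I)$ and
$W\sim\cN(0,\sigma^2\rho AA^\top)$ are independent.
Given $W$, the diagonal entries of $J$ are independent.
With $\bar J=\IE[J\mid W]$, this gives
\[
\IE[JQJ\mid W]=\bar JQ\bar J+\Diag\big(Q_{rr}\Var(J_{rr}\mid W)\big).
\]
By Jensen's inequality,
$\IE[\bar JQ\bar J]\succeq q\,\IE[\bar J^2]\succeq q\pi_{\min}^2I$.

Gebelein's inequality \cite{Geb} states that
$\Var\big(\IE[\psi(U)\mid V]\big)\le\theta^2\Var\psi(U)$ whenever $U,V$ are
jointly Gaussian real variables with correlation $\theta$ and $\psi(U)$ is square
integrable.
Apply it with $U=y_r$ and $V=W_r$, for which $\theta^2=\rho L_r/(1+\rho L_r)$.
Since $\bar J_{rr}$ depends only on $W_r$, we get
$\Var\bar J_{rr}\le\theta^2\pi_r(1-\pi_r)$.
(For $\rho=0$ this bound is trivial.)
The law of total variance now yields
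\[
\IE[JQJ]\ \succeq\ q\pi_{\min}^2I
+\Diag\Big(\frac{Q_{rr}\,\pi_r(1-\pi_r)}{1+\rho L_r}\Big).
\]

\paragraph{Step 3 (Comparison)}
For $|t|\le\epsilon u_r$, (H1) gives
\[
(u_r-z_r)^2-(t-z_r)^2=(u_r-t)(u_r+t-2z_r)\ge\tfrac12\epsilon u_r^2 .
\]
Hence $\varphi_r(t)\ge\kappa_r\varphi_r(u_r)$, where
$\kappa_r=\exp(\epsilon u_r^2/(4\sigma_r^2))$.
Integrating over $(0,\epsilon u_r)$ and over $(-\epsilon u_r,0)$ shows that
$\pi_r$ and $1-\pi_r$ are both at least $\epsilon u_r\kappa_r\varphi_r(u_r)$.
One of them is at least $\frac12$.
By (H1) and Step~1,
\[
\frac{Q_{rr}\,\pi_r(1-\pi_r)}{1+\rho L_r}
\ \ge\ \frac{\epsilon\,Q_{rr}u_r\kappa_r}{2(1+\rho L_r)}\,\varphi_r(u_r)
\ \ge\ (Qu)_r\,\varphi_r(u_r)\ \ge\ -d_r .
\]
With Step~2, this gives $\IE[JQJ]+\Diag(d)\succeq q\pi_{\min}^2I$.
Part (i) follows from \eqref{eq:hess}.

\paragraph{Part (ii)}
Let $v$ be the $r$-th column of $B^{-1}$.
By \eqref{eq:hess},
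\[
v^\top\nabla^2f(p)\,v=\lambda\|v\|^2+Q_{rr}\pi_r+d_r .
\]
Only $d_r$ depends on $c^{\rm os}_e$.
It is affine in $c^{\rm os}_e$ with slope $\varphi_r(0)-\varphi_r(u_r)$, and this
slope is negative because $z_r>u_r/2$.
So the quadratic form is negative for all large $c^{\rm os}_e$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
\paragraph{Step 1 (Small noise)}
By (H2) and compactness, each $z_r$ stays a positive distance from $0$ and $u_r$.
As $\sigma\to0$, we therefore have, uniformly on $\cP$,
\[
\IE[x]\to z,\qquad \pi_r\to1,\qquad \varphi_r(0)\to0,\qquad \varphi_r(u_r)\to0 .
\]
The bound on $\nabla^2f$ follows from \eqref{eq:correct} with $\gamma=0$.

The Jacobian of $c$ is $\nabla c=-K\Diag(\pi)B$.
So $c(p)+\nabla c(p)(\bar p-p)$ tends uniformly to $l-Kz(\bar p)<0$.
By Lemma~\ref{lem:hess} and \eqref{eq:g}, $\nabla f$ is bounded on $\cP$
independently of $\sigma$.
Hence there are constants $\delta,M>0$ such that, for all small $\sigma$ and all
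$p\in\cP$,
\begin{equation}\label{eq:cq}
c(p)+\nabla c(p)(\bar p-p)\le-\delta\ones,\qquad
\langle\nabla f(p),\bar p-p\rangle\le M .
\end{equation}
Taking $p=\bar p$ shows that $\bar p$ is feasible, so a global minimizer exists by
compactness.

\paragraph{Step 2 (Bounded multipliers)}
We use the Fritz John conditions for smooth inequality constraints over a closed
convex set \cite[Theorem~6.1.1]{Cl}.
They state that at a local minimizer $p$ there is a nonzero
$(\gamma_0,\gamma)\ge0$ with $\gamma^\top c(p)=0$ and
\[
\big\langle\gamma_0\nabla f(p)+\nabla c(p)^\top\gamma,\ p'-p\big\rangle\ge0
\quad\text{for all }p'\in\cP .
\]
Taking $p'=\bar p$ and using \eqref{eq:cq} gives $\delta\|\gamma\|_1\le M\gamma_0$.
Thus $\gamma_0>0$, and every local minimizer is a KKT point.
The same computation with $\gamma_0=1$ shows that every multiplier of every KKT
point satisfies $\|\gamma\|_1\le M/\delta$.

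\paragraph{Step 3 (Uniqueness)}
By Step~1, $b\to0$ uniformly over $p\in\cP$ and $\|\gamma\|_1\le M/\delta$.
For small $\sigma$, the lower bound in \eqref{eq:correct} is therefore at least
$\frac\lambda2I$ for all such $p$ and $\gamma$.
By Theorem~\ref{thm:correct}, every KKT point equals the unique global
minimizer. \qed

\end{document}
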